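\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs,esint}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\con}{\mathbf{C}}
\newcommand{\prob}{\mathscr{P}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\fin}{~~$\diamond$\medskip}

\begin{document}

\title{First order mean field games in crowd dynamics\\ with continuous or weakly singular interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider first order mean field games with quadratic control cost, in which the velocity of an agent is the sum of a control and of a non--local interaction term. Priuli solved this system for $\con^2$ coefficients and bounded, compactly supported initial densities. We prove that bounded continuous coefficients suffice, for every initial measure with finite first moment, in $\R^d$ or in a Lipschitz domain with impenetrable walls. In $\R^d$, $d\ge2$, we then add the unbounded repulsion $\kappa z/|z|^{1+s}$, $0<s<1$, and construct equilibria for every $\kappa>0$ and every time horizon. In this case agents optimize among the paths along which the interaction is well defined, and the HJB equation holds in a weak sense. Finally, for Lipschitz coefficients in $\R^d$, we determine exactly which superpolynomial Orlicz bounds on the Laplacians of the drift and of the running cost preserve absolute continuity before the final time.

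\medskip
\noindent{\bf Key words.} Crowd dynamics, mean field games, Riesz kernels, state constraints

\noindent{\bf AMS subject classifications.} 49N80, 35Q89, 49L25, 42B20
\end{abstract}

\section{Introduction}

Macroscopic models of pedestrian motion describe a crowd by a measure $\mu(t)$ which is transported by a velocity field. In the first order models of~\cite{CPT,CrPrTo} this field has two parts. One is chosen by the walkers. The other is imposed by their neighbours, and typically has the form
$$
v_i[\mu](x)=\int\mathfrak F(y-x)\,d\mu(y)
$$
for a repulsive kernel $\mathfrak F$. If the walkers anticipate the motion of the crowd and minimize a cost, the continuity equation for $\mu$ is coupled with a Hamilton--Jacobi--Bellman (HJB) equation for their value function $u$. The result is a mean field game in the sense of Lasry \& Lions~\cite{LL}, with the unknown measure inside the dynamics.

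Priuli~\cite[Theorem 1]{Pr} proved that this system has a solution in $\R^d$ when drift and costs are bounded in $\con^2$, drift and running cost are Lipschitz in the measure, and the initial density is bounded with compact support. Smoothness makes $u$ semiconcave, and semiconcavity both gives a meaning to the feedback $-D_xu$ and bounds the density. The kernels used in practice are not smooth. They blow up at the origin, and in~\cite{Pr} they have to be truncated and mollified.

Later work has relaxed these assumptions in several ways. For continuous couplings, Cannarsa \& Capuani~\cite{CC} construct relaxed equilibria, which are measures on optimal paths. The results known to us which pass from such equilibria to the differential system ask for more. Fischer \& Silva~\cite{FS} work with regular data. Carlini, Coscetti \& Silva~\cite{CCS} allow measurable time dependence and bounded controls, which we do not treat, but keep Lipschitz semiconcave couplings and an $L^p$ initial density. Cannarsa, Capuani \& Cardaliaguet~\cite{CCC} handle state constraints in $\con^2$ domains, with differentiable data and a semiconcave running cost. Sadeghi Arjmand \& Mazanti~\cite{SM} avoid semiconcavity in a minimal time game with Lipschitz speed in a $\con^{1,1}$ domain, by means of a generalized normalized gradient. Riesz kernels have been studied in the cost of games with noise, see e.g.~\cite{BC}. We know of no existence result for a deterministic mean field game with an unbounded kernel in the dynamics.

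In this paper we improve the theorem of~\cite{Pr} in three steps. First, we show that bounded continuous coefficients are enough, for any initial measure with finite first moment, also in Lipschitz domains. The reason is that $u$ is differentiable in space at almost every time along every optimal path, although it need not be Lipschitz. Second, in $\R^d$ with $d\ge2$, we construct equilibria for a repulsion of size $|z|^{-s}$, $0<s<1$, without cut--off or smallness conditions. The continuity equation still holds with the pointwise gradient of $u$, while the HJB equation holds in a weak sense. Here no density bound is available, and its role is taken by the energy dissipated by the repulsion. Third, for Lipschitz coefficients in $\R^d$, we recover the density bound of~\cite{Pr} from bounds on Laplacians alone, and we find the exact threshold for absolute continuity among superpolynomial Orlicz conditions. We do not reach the exponent $s=1$ of the model kernel quoted in~\cite{Pr}.

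Section~\ref{sec:main} contains the statements and their application to crowds. The three theorems are proved in Sections~\ref{sec:cont}, \ref{sec:sing} and~\ref{sec:dens}. Section~\ref{sec:end} deals with several populations and with open questions.

\section{Main results}\label{sec:main}

Let $T>0$, and let $\Omega$ be $\R^d$ or an open set which is locally the epigraph of a Lipschitz function. We study in $(0,T)\times\Ob$ the system
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{l}
-\partial_tu+\frac12|D_xu|^2-D_xu\cdot F(x,\mu(t))-G(x,\mu(t))=0\,,\\[3pt]
\partial_t\mu+\mathrm{div}\big(\mu\,(F(x,\mu(t))-D_xu)\big)=0\,,\\[3pt]
\mu(0)=\mu_0\,,\qquad u(T,x)=\Psi(x,\mu(T))\,.
\end{array}\right.
\end{equation}
The space $\prob_1(\Ob)$ of probability measures with finite first moment carries the Wasserstein distance $W_1$. We also write $\mu$ for the space--time measure $d\mu(t)\,dt$.

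Mass may accumulate on the walls, so we need a gradient there. For $x\in\Ob$, let $\mathcal I(x)$ be the hypertangent cone, that is, the set of $e\in\R^d$ such that for some $\delta>0$
\begin{equation}\label{eq:cone}
y+\ve e'\in\Ob\qquad\mbox{for all }y\in\Ob\cap B(x,\delta),\ e'\in B(e,\delta),\ 0\le\ve<\delta\,.
\end{equation}
This cone is open and nonempty. We say that $D_xu(t,x)=p$ if
$$
\lim_{\ve\downarrow0,\ e'\to e}\frac{u(t,x+\ve e')-u(t,x)}{\ve}=p\cdot e\qquad\mbox{for all }e\in\mathcal I(x)\,.
$$
This determines $p$, and for $x\in\Omega$ it is ordinary Fr\'echet differentiability.

\begin{defn}\label{def:sol}
A \emph{solution pair} is a pair $(u,\mu)\in\con_b([0,T]\times\Ob)\times\con([0,T];\prob_1(\Ob))$ which attains the initial and final data and satisfies the following conditions.
\begin{description}
\item{(a)} $u$ is a viscosity subsolution of the first equation in $(0,T)\times\Omega$ and a viscosity supersolution in $(0,T)\times\Ob$.
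\item{(b)} $D_xu$ exists $\mu$--a.e., it belongs to $L^2(\mu)$, and for all $\vp\in\con_c^\infty((0,T)\times\R^d)$
$$
\int\big[\partial_t\vp+D_x\vp\cdot(F(x,\mu(t))-D_xu)\big]\,d\mu=0\,.
$$
\end{description}
\end{defn}

For $\Omega=\R^d$ and Lipschitz $u$ this is the notion of~\cite{Pr}. In a domain, (a) is the state constraint condition of~\cite{So}, and (b) includes the absence of flux through $\partial\Omega$.

Given a curve $\mu\in\con([0,T];\prob_1(\Ob))$, we set
$$
f(t,x)=F(x,\mu(t))\,,\qquad g(t,x)=G(x,\mu(t))\,,\qquad\psi(x)=\Psi(x,\mu(T))\,.
$$
A \emph{path} is an $H^1$ curve with values in $\Ob$. Its cost and the value function are
\begin{equation}\label{eq:value}
J_t(\gamma)=\int_t^TL(\sigma,\gamma,\dot\gamma)\,d\sigma+\psi(\gamma(T))\,,\qquad u(t,x)=\inf_{\gamma(t)=x}J_t(\gamma)\,,
\end{equation}
where $L(t,x,v)=\frac12|v-f(t,x)|^2+g(t,x)$. Let $e_t(\gamma)=\gamma(t)$.

\begin{defn}\label{def:eq}
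A pair $(u,\mu)$ is an \emph{equilibrium} if $\mu(0)=\mu_0$, $u$ is given by~\eqref{eq:value}, and $\mu(t)=e_t\sharp\eta$ for all $t$, where $\eta$ is a probability measure concentrated on paths with $J_0(\gamma)=u(0,\gamma(0))$.
\end{defn}

Our basic assumption is the following.
\begin{description}
\item{\bf (H)} $F\colon\Ob\times\prob_1(\Ob)\to\R^d$ and $G,\Psi\colon\Ob\times\prob_1(\Ob)\to\R$ are bounded and continuous, and $\mu_0\in\prob_1(\Ob)$.
\end{description}

\begin{thm}\label{thm:cont}
Under {\bf (H)} an equilibrium exists, and every equilibrium is a solution pair of~\eqref{eq:mfg}.
\end{thm}

We turn to unbounded interactions.
\begin{description}
\item{\bf (S)} $\Omega=\R^d$ with $d\ge2$, and $F(x,m)=K*m(x)+F_0(x,m)$, where $F_0,G,\Psi,\mu_0$ satisfy {\bf (H)} and
$$
K(z)=\kappa\,\frac z{|z|^{1+s}}\,,\qquad\kappa>0\,,\quad0<s<1\,.
$$
\end{description}
The function $K*m$ is locally integrable. Its value at $x$ is understood as the limit of its averages on $B(x,r)$ as $r\to0$, and as $0$ if there is no limit. Agents should not profit from this convention. We therefore fix $q\in(d,d/s)$, put
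$$
\omega_r[k](x)=\sup_{0<\rho\le r}\Big(\fint_{B(x,\rho)}|k(y)-k(x)|^q\,dy\Big)^{1/q}\,,\qquad\omega_r(t,x)=\omega_r[f(t,\cdot)](x)\,,
$$
and call a path \emph{admissible} if $f(\cdot,\gamma(\cdot))\in L^2$ and $\omega_r(\cdot,\gamma(\cdot))\to0$ in $L^2$ as $r\to0$. Under {\bf (S)}, formula~\eqref{eq:value} and Definition~\ref{def:eq} refer to admissible paths. This device is adapted from Ambrosio \& Figalli~\cite{AF}; see~\cite{CMS} for its use in mean field games. If $f$ is continuous, all paths are admissible. In general, every path along which $|K|*\mu(t)$ is square integrable is admissible (Lemma~\ref{lem:adm}).

\begin{thm}\label{thm:sing}
Under {\bf (S)} there is an equilibrium $(u,\mu)$ with the following properties.
\begin{description}
\item{(i)} $f\in L^2(\mu)$. For a.e.\ $t$, the measure $\mu(t)$ has no atoms and is concentrated on Lebesgue points of $f(t,\cdot)$.
\item{(ii)} Condition (b) of Definition~\ref{def:sol} holds, with the pointwise gradient $D_xu$.
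\item{(iii)} $u$ is bounded and upper semicontinuous, and $u(T,\cdot)=\psi$. Its distributional gradient in space $\nabla u$ is in $L^2_{loc}((0,T)\times\R^d)$, and
\begin{gather}
-\partial_tu+\tfrac12|\nabla u|^2-f\cdot\nabla u\le g\qquad\mbox{in distributions},\label{eq:sub}\\
\int u(0,\cdot)\,d\mu_0=\int\big(\tfrac12|D_xu|^2+g\big)\,d\mu+\int\psi\,d\mu(T)\,.\label{eq:ident}
\end{gather}
\end{description}
\end{thm}

Conditions \eqref{eq:sub}--\eqref{eq:ident} are the analogue of the weak formulation used for local couplings in~\cite{CG}. Under {\bf (S)} we do not claim that $u$ is continuous or a viscosity solution. Note that $\mu_0$ may be a Dirac mass.

Our third result tells when the crowd has a density. Let $N\colon[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $N(0)=0$ and $N(k)/k^n\to\infty$ as $k\to\infty$ for every $n$. Laplacians are taken in $x$, in the sense of distributions.
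\begin{description}
\item{\bf (H$_N$)} For each $m\in\prob_1(\R^d)$ there is a function $\Lambda_m\ge0$ with $|\Delta F(\cdot,m)|\le\Lambda_m$ and $\Delta G(\cdot,m)\le\Lambda_m$. Moreover $\sup_m\int_{B(0,R)}N(\Lambda_m)\,dx<\infty$ for every $R$.
\end{description}

\begin{thm}\label{thm:dens}
Let $\Omega=\R^d$ and $\mu_0\ll\Leb^d$. Assume {\bf (H)}, and let $F,G,\Psi$ be Lipschitz in $x$, uniformly in the measure. Then for every equilibrium $u\in W^{1,\infty}$, optimal paths have uniformly bounded speed, and the following facts hold.
\begin{description}
\item{(i)} If $|\Delta F|$, $\Delta G$ and $\Delta\Psi$ are bounded above uniformly in the measure, then $\|\mu(t)\|_\infty\le C\|\mu_0\|_\infty$ for all $t\in[0,T]$.
\item{(ii)} We have $\mu(t)\ll\Leb^d$ for all $t<T$, provided that {\bf (H$_N$)} holds and
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{\log N(k)}{k^{3/2}}\,dk=\infty\,.
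\end{equation}
\end{description}
Conversely, if $N$ violates~\eqref{eq:osgood}, there are data satisfying all the other assumptions of (ii), with $F=0$, $\Psi=0$ and $\mu_0$ bounded with compact support, for which~\eqref{eq:mfg} has no solution pair in $W^{1,\infty}\times L^1$.
\end{thm}

For instance, the growth $\exp(\sqrt k/\log k)$ is sufficient and $\exp(\sqrt k/\log^2k)$ is not. Theorems~\ref{thm:cont} and~\ref{thm:dens}(i) give the Lipschitz value function and the bounded, compactly supported density of~\cite{Pr} under weaker assumptions. Semiconcavity of $u$ cannot be expected at this level of generality.

The crowd model corresponds to $d=2$ and $F(x,m)=\int\mathfrak F(x,y-x)\,dm(y)$.

\begin{thm}
In the crowd model, let $G,\Psi,\mu_0$ be as in {\bf (H)}. If $\mathfrak F$ is bounded and continuous, a solution pair exists in every Lipschitz walking area. If $\Omega=\R^2$ and $\mathfrak F(x,\xi)=-\kappa\chi(\xi)\,\xi/|\xi|^{1+s}$, with $\kappa>0$, $0<s<1$ and $\chi\in\con_c(\R^2)$ equal to $1$ near the origin, the conclusions of Theorem~\ref{thm:sing} hold.
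\end{thm}

\pf A bounded continuous kernel gives a bounded continuous $F$, so Theorem~\ref{thm:cont} applies. In the second case $\mathfrak F(x,\xi)-K(-\xi)$ is bounded and continuous, so {\bf (S)} holds.\fin

\begin{rem}
The first case includes anisotropic vision, through a continuous angular weight around a prescribed continuous direction field. Anisotropy and walls were both left open in~\cite{Pr}.
\end{rem}

\begin{rem}
In Theorem~\ref{thm:cont}, continuity cannot be replaced by lower semicontinuity. Take $\Omega=\R$, $F=\Psi=0$, $G=\mathbf 1_{\{x\ne0\}}$ and $\mu_0=\delta_0$. Then $u=\min\{\sqrt2|x|,T-t\}$, and the whole crowd stays at the corner of $u$.
\end{rem}

\section{Proof of Theorem~\ref{thm:cont}}\label{sec:cont}

In the first two subsections $f,g,\psi$ are continuous and bounded by a constant $C_0$. Subsections~\ref{ss:hjb} and~\ref{ss:fix} adapt the scheme of~\cite{CC}. The new step is Proposition~\ref{prop:diff}.

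\subsection{The Hamilton--Jacobi--Bellman equation}\label{ss:hjb}

Paths can be restricted and concatenated. Hence every path $\zeta$ on $[t,t']$ satisfies
\begin{equation}\label{eq:dpp}
u(t,\zeta(t))\le\int_t^{t'}L(\sigma,\zeta,\dot\zeta)\,d\sigma+u(t',\zeta(t'))\,,
\end{equation}
with equality if $\zeta$ is a piece of an optimal path.

\begin{lem}\label{lem:stab}
(i) Optimal paths exist from every point, and they satisfy $\int|\dot\gamma|^2\le C_1$, where $C_1$ depends only on $C_0$ and $T$.

(ii) Let $f_n,g_n,\psi_n$ be continuous, bounded by $C_0$, and locally uniformly convergent to $f,g,\psi$. If $(t_n,x_n)\to(t,x)$, then $u_n(t_n,x_n)\to u(t,x)$. A uniform limit on $[0,T]$ of optimal paths for these data is optimal for $f,g,\psi$.

(iii) $u$ is bounded and continuous, and satisfies condition (a).
\end{lem}

\pf Comparison with a constant path bounds $u$, and bounds $\int|\dot\gamma|^2$ whenever $J_t(\gamma)\le u(t,\gamma(t))+1$. In the setting of (ii), take such paths $\gamma_n$ from $(t_n,x_n)$ and extend them as constants to $[0,t_n]$. A subsequence converges uniformly, and weakly in $H^1$, to a path $\gamma$ with $\gamma(t)=x$. Then
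$$
\mathbf 1_{[t_n,T]}\big(\dot\gamma_n-f_n(\cdot,\gamma_n)\big)\rightharpoonup\mathbf 1_{[t,T]}\big(\dot\gamma-f(\cdot,\gamma)\big)\quad\mbox{in }L^2\,,
$$
so $J_t(\gamma)$ is at most the lower limit of the costs. This proves (i) and $\liminf u_n(t_n,x_n)\ge u(t,x)$.

For the opposite inequality, constant paths suffice if $t=T$. Let $t<T$ and take $e,\delta$ as in~\eqref{eq:cone}. Two points $y,y'\in\Ob$ near $x$ are joined in $\Ob$ by the two segments through $y+2|y-y'|e/\delta$, whose total length is at most $C_x|y-y'|$. Let $\gamma$ be optimal from $(t,x)$ and let $\tau>0$ be small. Join $x_n$ to $\gamma(t+\tau)$ in this way, at constant speed during $[t_n,t+\tau]$, and then follow $\gamma$. This gives
$$
\limsup u_n(t_n,x_n)\le C_x'\int_t^{t+\tau}(1+|\dot\gamma|^2)+J_{t+\tau}(\gamma)\,.
$$
Letting $\tau\to0$ completes (ii). In particular $u$ is continuous.

Set $H(t,x,p)=\max_v\{-p\cdot v-L(t,x,v)\}=\frac12|p|^2-p\cdot f-g$, and let $\vp$ be of class $\con^1$. If $u-\vp$ has a local maximum at an interior point, \eqref{eq:dpp} along straight lines gives $-\partial_t\vp-D_x\vp\cdot v-L\le0$ there for all $v$. This is the subsolution inequality. If $u-\vp$ has a local minimum at $(t,x)$ relative to $(0,T)\times\Ob$, then along an optimal path and for small $\tau$
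$$
0\ge\int_t^{t+\tau}(\partial_t\vp+D_x\vp\cdot\dot\gamma+L)\ge\int_t^{t+\tau}\big(\partial_t\vp-H(\sigma,\gamma,D_x\vp)\big)\,.
$$
The last integrand is continuous, and the supersolution inequality follows.\fin

\subsection{The continuity equation}

The variations used below are classical, see e.g.~\cite[Lemma 3.1]{CCC}. We apply them at Lebesgue points and on a time scale proportional to the displacement, so that no modulus of continuity is needed.

\begin{prop}\label{prop:diff}
Let $\gamma$ be an optimal path and $\alpha=\dot\gamma-f(\cdot,\gamma)$. Then $D_xu(t,\gamma(t))$ exists and equals $-\alpha(t)$ for a.e.\ $t$.
\end{prop}

\pf Let $t_0$ be an interior $L^2$--Lebesgue point of $\alpha$. Put $x=\gamma(t_0)$ and $I=[t_0-\tau,t_0+\tau]$. Let $\gamma+w$ be a path on $I$ with $w(t_0)=h$ and $w(t_0\pm\tau)=0$. Write $\hat f=f(\cdot,\gamma+w)-f(\cdot,\gamma)$, and define $\hat g$ likewise. The running costs of $\gamma+w$ and $\gamma$ differ by
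$$
\alpha\cdot(\dot w-\hat f)+\tfrac12|\dot w-\hat f|^2+\hat g\,.
$$
By~\eqref{eq:dpp}, the integral of this expression on $[t_0,t_0+\tau]$ is an upper bound for $u(t_0,x+h)-u(t_0,x)$. Its integral on $[t_0-\tau,t_0]$ is an upper bound for $u(t_0,x)-u(t_0,x+h)$. The integrals of $\dot w$ on these intervals are $-h$ and $h$. Therefore, with norms in $L^2(I)$,
\begin{multline}\label{eq:key}
|u(t_0,x+h)-u(t_0,x)+\alpha(t_0)\cdot h|\\
\le2\|\dot w\|^2+\|\alpha-\alpha(t_0)\|^2+\|\alpha\|\,\|\hat f\|+\|\hat f\|^2+\int_I|\hat g|\,.
\end{multline}
Fix $e\in\mathcal I(x)$ and $\delta>0$. Take $h=\ve e'$, $\tau=\ve/\delta$ and $w(t)=(1-|t-t_0|/\tau)h$. By~\eqref{eq:cone}, $\gamma+w$ stays in $\Ob$ when $\ve$ is small and $e'$ is close to $e$. The first term on the right is $4|e'|^2\delta\ve$. The others are $o(\ve)$, by the choice of $t_0$ and the continuity of $f$ and $g$. We divide by $\ve$, let $\ve\to0$ and $e'\to e$, and then let $\delta\to0$.\fin

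\begin{lem}\label{lem:ce}
Let $(u,\mu)$ be an equilibrium with $\iint(|\dot\gamma|^2+|f(t,\gamma)|^2)\,dt\,d\eta<\infty$. Suppose that $D_xu(t,\gamma(t))=f(t,\gamma(t))-\dot\gamma(t)$ on a set of full $dt\otimes\eta$ measure. Then (b) holds.
\end{lem}

\pf By Lusin's theorem, that set is exhausted, up to a null set, by compact sets on which the right hand side is continuous. Their images under $(t,\gamma)\mapsto(t,\gamma(t))$ are compact, they carry $\mu$, and $D_xu$ is continuous on each of them. So $D_xu$ is defined $\mu$--a.e.\ and measurable, and it belongs to $L^2(\mu)$. Now integrate $\int_0^T\frac d{dt}\vp(t,\gamma(t))\,dt=0$ with respect to $\eta$.\fin

The Lebesgue point condition defines a Borel set of pairs $(t,\gamma)$. Hence, under {\bf (H)}, every equilibrium is a solution pair.

\subsection{The fixed point argument}\label{ss:fix}

Let $\mathcal K$ be the set of probability measures $\eta$ on $\con([0,T];\Ob)$ which satisfy $e_0\sharp\eta=\mu_0$ and are concentrated on the closed set $\{\int|\dot\gamma|^2\le C_1\}$. It is convex, and narrowly compact by the theorems of Ascoli and Prokhorov. Let $\mathcal T(\eta)$ consist of the elements of $\mathcal K$ concentrated on paths which are optimal for the curve $t\mapsto e_t\sharp\eta$. This set is convex. By Lemma~\ref{lem:stab}, the optimal paths from $(0,x)$ form a nonempty compact set which depends upper semicontinuously on $x$. The image of $\mu_0$ under a Borel selection shows that $\mathcal T(\eta)\neq\emptyset$.

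Let $\eta_n\to\eta$, $\zeta_n\in\mathcal T(\eta_n)$ and $\zeta_n\to\zeta$. Displacements are bounded by $\sqrt{C_1T}$, so $e_{t_n}\sharp\eta_n\to e_t\sharp\eta$ in $W_1$ whenever $t_n\to t$. Thus the corresponding coefficients converge locally uniformly. Every path in the support of $\zeta$ is a limit of paths in the supports of the $\zeta_n$, so it is optimal by Lemma~\ref{lem:stab}(ii). Hence $\mathcal T$ has closed graph and nonempty convex values in a compact convex set. By the Kakutani--Fan--Glicksberg theorem it has a fixed point, which is an equilibrium.\fin

\section{Proof of Theorem~\ref{thm:sing}}\label{sec:sing}

We write $B=B(0,1)$ and fix $\beta$ with $\frac12<\beta<\min\{1,\frac q{2d}\}$. Then
$$
2s\beta<b:=2\beta d/q<1\,.
$$
Constants $C$ depend only on $d,s,\kappa,q,\beta,T$ and the bounds in {\bf (H)}. We use two facts from~\cite[Theorems 5.4.4 and 8.2.1]{AGS}.
\begin{description}
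\item{(F1)} If $\nu_n\to\nu$ narrowly and $\|v_n\|_{L^2(\nu_n)}$ is bounded, then along a subsequence $v_n\nu_n\to v\nu$ in distributions. Any such limit satisfies $\|v\|_{L^2(\nu)}\le\liminf\|v_n\|_{L^2(\nu_n)}$.
\item{(F2)} If a narrowly continuous curve of probability measures solves $\partial_t\mu+\mathrm{div}(v\mu)=0$ with $v\in L^2(\mu)$, then $\mu(t)=e_t\sharp\eta$ for some $\eta$ concentrated on $H^1$ solutions of $\dot\gamma=v(t,\gamma)$.
\end{description}

\subsection{The Hamilton--Jacobi--Bellman equation}\label{ss:shjb}

In this subsection $\mu\in\con([0,T];\prob_1(\R^d))$ is arbitrary. Since $sq<d$, Minkowski's inequality gives, for every finite measure $m$,
\begin{equation}\label{eq:ball}
\Big(\fint_{B(x,r)}(|K|*m)^q\Big)^{1/q}\le Cr^{-s}\,m(\R^d)\,.
\end{equation}

\begin{lem}\label{lem:adm}
(i) A path with $\int(|K|*\mu(t))(\gamma(t))^2\,dt<\infty$ is admissible.

(ii) Let $\gamma$ be a path, and let $r\ge0$ be an $H^1$ function with $\int r^{-2s}<\infty$. Then $\gamma+r\xi$ is admissible for a.e.\ $\xi\in B$, and for a.e.\ $t$
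\begin{equation}\label{eq:bundle}
\fint_B|L(t,\gamma+r\xi,\dot\gamma+\dot r\xi)|\,d\xi\le C\big(1+|\dot\gamma|^2+\dot r^2+r^{-2s}\big)\,.
\end{equation}

(iii) If $m_n\to m$ narrowly, then $K*m_n\to K*m$ in $L^2_{loc}(\R^d)$.
\end{lem}

\pf We have
$$
\Big(\fint_{B(x,r)}|K(y-z)-K(x-z)|^q\,dy\Big)^{1/q}\le\frac C{|x-z|^s}\min\Big\{1,\frac r{|x-z|}\Big\}\,,
$$
by the mean value theorem if $2r\le|x-z|$, and by~\eqref{eq:ball} otherwise. Integration in $z$ and dominated convergence give (i), because $F_0$ is bounded and continuous. Part (ii) follows from (i), \eqref{eq:ball} and Fubini's theorem. For (iii), introduce
\begin{equation}\label{eq:Kj}
K_j(z)=\kappa z\,\max\{|z|,2^{-j}\}^{-1-s}\,,\qquad j\ge0\,.
\end{equation}
For fixed $j$, $K_j*m_n\to K_j*m$ pointwise and boundedly. Moreover $\|(K-K_j)*m'\|_{L^2}\le\|K-K_j\|_{L^2}$ for all probability measures $m'$, and this tends to $0$ as $j\to\infty$.\fin

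Inequality~\eqref{eq:dpp} and its equality case remain true for admissible paths. Clearly $u$ is bounded below. The paths $\sigma\mapsto x+(\sigma-t)^\beta\xi$ show that $u$ is bounded above, and upper semicontinuous at the points with $t=T$.

Let $(t_n,x_n)\to(t,x)$ with $t<T$, and let $\gamma$ be admissible from $(t,x)$. Apply Lemma~\ref{lem:adm}(ii) to the segment from $(t_n,x_n)$ to $(t+\tau,\gamma(t+\tau))$, with $r(\sigma)=\min\{\sigma-t_n,t+\tau-\sigma\}^\beta$. We obtain
$$
\limsup u(t_n,x_n)\le C\Big(\int_t^{t+\tau}(1+|\dot\gamma|^2)+\tau^{2\beta-1}+\tau^{1-2s\beta}\Big)+J_{t+\tau}(\gamma)\,.
$$
Letting $\tau\to0$ and minimizing over $\gamma$ shows that $u$ is upper semicontinuous.

For each $v\in\R^d$, almost every line of velocity $v$ is admissible, by Lemma~\ref{lem:adm}(ii) with $r\equiv1$. So~\eqref{eq:dpp} gives $-\partial_tu-v\cdot\nabla u\le L(\cdot,\cdot,v)$ in distributions. Denote space--time mollification by a superscript $\delta$. We mollify this inequality and then choose $v=f^\delta-\nabla u^\delta$ at each point:
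$$
-\partial_tu^\delta+\tfrac12|\nabla u^\delta|^2-f^\delta\cdot\nabla u^\delta\le g^\delta+\tfrac12\big((|f|^2)^\delta-|f^\delta|^2\big)\,.
$$
Since $u$ is bounded and $f\in L^2_{loc}$, testing with a cut--off function bounds $\nabla u^\delta$ in $L^2_{loc}$. The last bracket tends to $0$ in $L^1_{loc}$, and weak lower semicontinuity yields~\eqref{eq:sub}.

\subsection{The interaction field on the crowd}

For a probability measure $m$, set
$$
\cW(m)=\iiint\big(\mathrm{diam}\{x,y,z\}\big)^{-2s}\,dm(x)\,dm(y)\,dm(z)\in(0,\infty]\,.
$$
This functional is narrowly lower semicontinuous, and it is infinite if $m$ has an atom. It is comparable to a Wolff energy, whose relation with the kernel $K$ is known from Prat~\cite{Prat} and Mateu, Prat \& Verdera~\cite{MPV}. The two lemmas below belong to that theory, and we prove them in the form we need. The first is Prat's positivity argument. The second uses random dyadic grids, as in~\cite{NTV}.

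\begin{lem}\label{lem:prat}
If $m$ has a bounded density, then $\cW(m)\le C\int|K*m|^2\,dm$.
\end{lem}

\pf Let the triangle $xyz$ have sides $l_1\le l_2\le l_3$ and opposite angles $A_1,A_2,A_3$. Since $|K|*m$ is bounded, we may expand the square and symmetrize:
$$
3\int|K*m|^2dm=\kappa^2\iiint\frac{l_1^s\cos A_1+l_2^s\cos A_2+l_3^s\cos A_3}{(l_1l_2l_3)^s}\,dm\,dm\,dm\,.
$$
We have $\cos A_1\ge\frac12$. If $A_3\le\pi/2$, the numerator is at least $l_1^s/2$. Otherwise $0\le-\cos A_3=\cos(A_1+A_2)\le\min\{\cos A_1,\cos A_2\}$, and the numerator is at least $(l_1^s+l_2^s-l_3^s)\cos A_1$. By concavity,
$$
l_3^s-l_2^s\le(l_1+l_2)^s-l_2^s\le(2^s-1)\,l_1^s\,.
$$
In both cases the integrand is at least $\frac12(2-2^s)\,l_3^{-2s}$.\fin

\begin{lem}\label{lem:trace}
Let $\cW(m)<\infty$ and $k=K*m$. Then $\omega_r[k]\to0$ $m$--a.e.\ as $r\to0$, and
$$
\int\big(|k|^2+\omega_1[k]^2\big)\,dm\le C(1+\cW(m))\,.
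$$
Moreover, for every $\vp\in\con_c^1(\R^d;\R^d)$,
\begin{equation}\label{eq:sym}
\int\vp\cdot k\,dm=\frac12\iint K(x-y)\cdot(\vp(x)-\vp(y))\,dm(x)\,dm(y)\,.
\end{equation}
\end{lem}

\pf With $K_j$ as in~\eqref{eq:Kj}, put
$$
T_j=K_j*m\,,\qquad\vartheta_i(x)=2^{is}m(B(x,2^{-i}))\quad(i\in\mathbb Z)\,,\qquad P_j=\sum_{i\le j}2^{i-j}\vartheta_i\,.
$$
Norms are in $L^2(m)$. Young's inequality for sequences and a geometric sum under the triple integral give
\begin{equation}\label{eq:wolff}
\sum_{j\ge0}\|P_j\|^2\le4\sum_{i\in\mathbb Z}\|\vartheta_i\|^2\le C\,\cW(m)\,.
\end{equation}
The kernel $K_{j+1}-K_j$ is odd, vanishes outside $B(0,2^{-j})$ and is bounded by $C2^{js}$. Also $|DK_j(z)|\le C\max\{|z|,2^{-j}\}^{-1-s}$. Summing over dyadic annuli, we get
\begin{equation}\label{eq:Tj}
|T_{j+1}-T_j|\le C\vartheta_j\,,\qquad|T_j(x')-T_j(x)|\le CP_j(x)\quad\mbox{if }|x'-x|\le\sqrt d\,2^{-j}\,.
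\end{equation}
On $B(x,2^{-j})$, $|k-T_j|$ is a.e.\ bounded by the convolution of $|K|$ with the restriction of $m$ to $B(x,2^{1-j})$. So \eqref{eq:ball} and~\eqref{eq:Tj} imply
\begin{equation}\label{eq:osc}
\Big(\fint_{B(x,r)}|k(y)-T_j(x)|^q\,dy\Big)^{1/q}\le CP_j(x)\qquad\mbox{for }2^{-j-1}<r\le2^{-j}\,.
\end{equation}
We claim that $T_j$ converges $m$--a.e.\ and that $\|\sup_j|T_j|\,\|^2\le C(1+\cW(m))$. This implies the lemma. Indeed, by~\eqref{eq:wolff} we have $P_j\to0$ $m$--a.e.\ and $\|\sup_jP_j\|^2\le C\,\cW(m)$. Then~\eqref{eq:osc} identifies $\lim T_j$ with $k$ and gives the assertions on $\omega_r[k]$. Identity~\eqref{eq:sym} holds for the bounded odd kernels $K_j$, and it passes to the limit by dominated convergence.

To prove the claim, let $a$ be uniformly distributed in $[0,1)^d$, and take norms in $L^2(m\otimes da)$. Let $Q_j(x,a)$ be the cube of side $2^{-j}$ containing $x$ in the dyadic grid translated by $a$. Let $E_j$ denote the average in $x$ over this cube, with respect to $m$. The $E_j$ are the conditional expectations of an increasing filtration, and $|E_jT_j-T_j|\le CP_j$ by~\eqref{eq:Tj}.

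Let $i\ge j$. By oddness, pairs of points in the same cube contribute nothing to $E_j(T_{i+1}-T_i)$. Therefore $E_j(T_{i+1}-T_i)=E_jR_{ij}$, where
$$
R_{ij}(x,a)=\int_{\R^d\setminus Q_j(x,a)}(K_{i+1}-K_i)(x-y)\,dm(y)\,.
$$
We have $|R_{ij}|\le C\vartheta_i(x)$, and $R_{ij}=0$ unless $x$ is within $2^{-i}$ of $\partial Q_j(x,a)$. For fixed $x$ this has probability at most $2d\,2^{j-i}$. Hence
$$
\|E_j(T_{i+1}-T_i)\|\le C\,2^{(j-i)/2}\|\vartheta_i\|\,.
$$
So $M_j=\lim_iE_jT_i$ exists in $L^2$, the sequence $(M_j)$ is a martingale, and
$$
\sum_{j\ge0}\|M_j-T_j\|^2\le C\sum_{j\ge0}\Big(\|P_j\|+\sum_{i\ge j}2^{(j-i)/2}\|\vartheta_i\|\Big)^2\le C\,\cW(m)\,.
$$
Together with~\eqref{eq:Tj} and $|T_0|\le\kappa$, this gives $\|M_0\|^2+\sum_j\|M_{j+1}-M_j\|^2\le C(1+\cW(m))$. Martingale increments are orthogonal, so $(M_j)$ is bounded in $L^2$. Doob's convergence theorem and maximal inequality prove the claim for $M_j$, and the last display transfers it to $T_j$.\fin

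\subsection{The approximation argument}

A regularized kernel vanishes at the origin, so it would let the agents gather in an atom and feel no repulsion. We keep the exact kernel instead, and perturb each path by a small random translation.

\medskip\noindent{\it Step 1: approximate games.} Let $m^\ve$ be the convolution of $m$ with the uniform probability on $B(0,\ve)$. Define
\begin{gather*}
F_\ve(x,m)=\fint_{B(x,\ve)}F(y,m^\ve)\,dy\,,\qquad\Psi_\ve(x,m)=\fint_{B(x,\ve)}\Psi(y,m^\ve)\,dy\,,\\
G_\ve(x,m)=\fint_{B(x,\ve)}\Big(G(y,m^\ve)+\tfrac12|F(y,m^\ve)-F_\ve(x,m)|^2\Big)\,dy\,.
\end{gather*}
The average of $K$ over balls of radius $\ve$ is bounded and uniformly continuous, so these data satisfy {\bf (H)}. Theorem~\ref{thm:cont} gives an equilibrium, with value function $u_\ve$ and measure on paths $\pi_\ve$.

Let $\eta_\ve$ be the law of $\gamma+\ve\xi$, where $\gamma$ has law $\pi_\ve$ and $\xi$ is independent and uniform in $B$. Then $\mu_\ve(t):=e_t\sharp\eta_\ve=(e_t\sharp\pi_\ve)^\ve$ has a bounded density. Let $J^\ve$ be the cost $J_0$ built from the original $F,G,\Psi$ and the curve $\mu_\ve$. By the choice of $G_\ve$, the cost of $\gamma$ in the approximate game is $\fint_BJ^\ve(\gamma+\ve\xi)\,d\xi$. Consequently
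\begin{equation}\label{eq:nash}
\int J^\ve d\eta_\ve=\int u_\ve(0,\cdot)\,d\mu_0\,,\qquad u_\ve(0,\gamma(0))\le\fint_B\fint_BJ^\ve(\gamma+r\xi+\ve\xi')\,d\xi\,d\xi'
\end{equation}
for every path $\gamma$ and every $r\in H^1$ with $r(0)=0$. Taking $\gamma$ constant and $r=t^\beta$, we get $u_\ve(0,\cdot)\le C$ from~\eqref{eq:bundle}.

\medskip\noindent{\it Step 2: dissipation.} Write $k_\ve(t,\cdot)=K*\mu_\ve(t)$. By Step 1, $\iint|\dot\gamma-k_\ve(t,\gamma)|^2\,dt\,d\eta_\ve\le C$. We have $K=DV$ with $V(z)=\kappa|z|^{1-s}/(1-s)$. The function $V_\ve(z)=\fint_B\fint_BV(z+\ve\xi-\ve\xi')\,d\xi\,d\xi'$ is even and of class $\con^1$ with bounded gradient. It is $(1-s)$--H\"older uniformly in $\ve$. Hence
\begin{align*}
2\iint k_\ve(t,\gamma)\cdot\dot\gamma\,dt\,d\eta_\ve&=\iint\Big[V_\ve(\gamma(t)-\zeta(t))\Big]_{t=0}^{t=T}\,d\pi_\ve(\gamma)\,d\pi_\ve(\zeta)\\
&\le C\int|\gamma(T)-\gamma(0)|^{1-s}\,d\pi_\ve\le C+\frac12\iint|\dot\gamma|^2\,dt\,d\eta_\ve\,.
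\end{align*}
All these quantities are finite for fixed $\ve$. Expanding the square and using Lemma~\ref{lem:prat}, we find
\begin{equation}\label{eq:apriori}
\iint|\dot\gamma|^2\,dt\,d\eta_\ve+\int|k_\ve|^2\,d\mu_\ve+\int_0^T\cW(\mu_\ve(t))\,dt\le C\,.
\end{equation}

\medskip\noindent{\it Step 3: the limit.} By~\eqref{eq:apriori} and $\mu_0\in\prob_1$, the $\eta_\ve$ are tight and the $\mu_\ve(t)$ have uniformly integrable first moments. Along a sequence $\ve\to0$ we thus have $\mu_\ve(t)\to\mu(t)$ in $W_1$ for every $t$. The curve $\mu$ is $\frac12$--H\"older and $\mu(0)=\mu_0$. By Fatou's lemma $\int_0^T\cW(\mu(t))\,dt\le C$. Lemma~\ref{lem:trace} now gives assertion (i), and more precisely
\begin{equation}\label{eq:good}
f,\ \omega_1\in L^2(\mu)\,,\qquad\omega_r\to0\quad\mu\mbox{--a.e.}
\end{equation}
Since $s<1$, the integrand on the right of~\eqref{eq:sym} is bounded and continuous once it is set to $0$ on the diagonal. Applying~\eqref{eq:sym} to $\mu_\ve(t)$ and to $\mu(t)$, we conclude that $k_\ve\mu_\ve\to(K*\mu(t))\,\mu$ in distributions. This use of symmetrization is familiar from the vorticity equation~\cite{Sch}.

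Let $v_\ve(t,x)$ be the conditional mean of $\dot\gamma(t)$ under $\eta_\ve$, given $\gamma(t)=x$. It transports $\mu_\ve$ and is bounded in $L^2(\mu_\ve)$. By (F1) we may assume that $v_\ve\mu_\ve\to v\mu$, and then $v\in L^2(\mu)$ transports $\mu$. Let $\eta$ be given by (F2). By~\eqref{eq:good} and dominated convergence, $\eta$--a.e.\ path is admissible.

For each $t$, the functions $F_0,G,\Psi$ evaluated at $\mu_\ve(t)$ converge boundedly and locally uniformly. We apply (F1) to $v_\ve-F(\cdot,\mu_\ve(t))$, and then Jensen's inequality, to obtain
\begin{equation}\label{eq:liminf}
\int J_0\,d\eta=\int\big(\tfrac12|v-f|^2+g\big)\,d\mu+\int\psi\,d\mu(T)\le\liminf_{\ve\to0}\int J^\ve\,d\eta_\ve\,.
\end{equation}

\medskip\noindent{\it Step 4: optimality.} Let $u$ be the value function of $\mu$, and let $\gamma$ be admissible from $(0,x)$. Use $r(t)=\min\{t,\tau\}^\beta$ in~\eqref{eq:nash}. For fixed $t$ and $\xi'$, Lemma~\ref{lem:adm}(iii) shows that $F(\cdot+\ve\xi',\mu_\ve(t))\to f(t,\cdot)$ in $L^2_{loc}$. With the domination~\eqref{eq:bundle}, this yields
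$$
\limsup_{\ve\to0}u_\ve(0,x)\le\fint_BJ_0(\gamma+r\xi)\,d\xi\,.
$$
Now let $\tau\to0$. The contribution of $(0,\tau)$ vanishes by~\eqref{eq:bundle}. On the remaining interval $\dot r=0$, and
$$
\int_\tau^T\!\fint_B|f(t,\gamma+\tau^\beta\xi)-f(t,\gamma)|^2\,d\xi\,dt\le\int_0^T\omega_{\tau^\beta}(t,\gamma(t))^2\,dt\to0\,.
$$
So the averaged cost tends to $J_0(\gamma)$, and $\limsup u_\ve(0,x)\le u(0,x)$. Since $u_\ve(0,\cdot)\le C$, Fatou's lemma with \eqref{eq:nash} and~\eqref{eq:liminf} gives $\int J_0\,d\eta\le\int u(0,\gamma(0))\,d\eta$. But $J_0(\gamma)\ge u(0,\gamma(0))$ for every admissible path. Hence $\eta$--a.e.\ path is optimal, and $(u,\mu)$ is an equilibrium.

\subsection{The continuity equation}

We show that Proposition~\ref{prop:diff} holds for every admissible optimal path $\gamma$. Put $\phi_n(t)=\omega_{1/n}(t,\gamma(t))^2$. These functions decrease with $n$ and tend to $0$ in $L^1$. So almost every $t_0$ is an $L^2$--Lebesgue point of $\alpha$, is a Lebesgue point of $\phi_n$ for all large $n$, and satisfies $\phi_n(t_0)\to0$. Fix such a $t_0$ and $\delta>0$. For small $h\ne0$, set $\tau=|h|/\delta$, $\ell(t)=|t-t_0|/\tau$ and
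$$
w_\xi=(1-\ell)\,h+|h|\,\ell^\beta(1-\ell)^\beta\,\xi\,,\qquad\xi\in B\,.
$$
By Lemma~\ref{lem:adm}(ii), $\gamma+w_\xi$ is admissible on $I=[t_0-\tau,t_0+\tau]$ for a.e.\ $\xi$. Thus~\eqref{eq:key} holds for $w=w_\xi$. Since $\beta>\frac12$, we have $\|\dot w_\xi\|^2\le C\delta|h|$.

As $\xi$ varies, $\gamma(t)+w_\xi(t)$ fills uniformly a ball of radius $|h|\ell^\beta(1-\ell)^\beta$. This ball is contained in $B(\gamma(t),2|h|(1-\ell)^\beta)$, and the ratio of the radii is $2\ell^{-\beta}$. For $2|h|\le1/n$, H\"older's inequality therefore gives
$$
\fint_B|\hat f(t)|^2\,d\xi\le(2\ell^{-\beta})^{2d/q}\phi_n(t)\le4\,\ell^{-b}\phi_n(t)\,.
$$
Since $b<1$ and $t_0$ is a Lebesgue point, as $\tau\to0$ we have
$$
\frac1\tau\int_I\ell^{-b}\phi_n=\frac1\tau\int_I\phi_n+b\int_0^1\lambda^{-b}\Big(\frac1{\lambda\tau}\int_{|t-t_0|<\lambda\tau}\phi_n\Big)d\lambda\ \longrightarrow\ \frac{2\phi_n(t_0)}{1-b}\,.
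$$
As $n$ is arbitrary, $\fint_B\|\hat f\|^2\,d\xi=o(\tau)$. Averaging~\eqref{eq:key} in $\xi$, we see that its left hand side is at most $C\delta|h|+o(|h|)$. Since $\delta$ is arbitrary, $D_xu(t_0,\gamma(t_0))=-\alpha(t_0)$.

Lemma~\ref{lem:ce} now gives (ii). Integrating $u(0,\gamma(0))=J_0(\gamma)$ with respect to $\eta$ gives~\eqref{eq:ident}. The rest of (iii) was proved in Subsection~\ref{ss:shjb}.\fin

\section{Proof of Theorem~\ref{thm:dens}}\label{sec:dens}

Let $C_0$ be strictly larger than the suprema and the Lipschitz constants of the data. Using the same control $\alpha$ from two starting points, we see by Gronwall's lemma that $u(t,\cdot)$ is Lipschitz. By Proposition~\ref{prop:diff}, optimal controls and speeds are then bounded by a constant $C_2$ depending only on $C_0$ and $T$. Equality in~\eqref{eq:dpp} gives Lipschitz continuity in time.

\subsection{Smooth coefficients}

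One--sided bounds on $\Delta u$ are a classical tool~\cite{Li}, and subexponential conditions on the divergence of a given vector field appear in~\cite{CJMO}. Here the divergence is unknown and obeys a Riccati inequality, which accounts for the square root growth in~\eqref{eq:osgood}.

\begin{lem}\label{lem:smooth}
Let $f,g,\psi$ be bounded by $C_0$, $C_0$--Lipschitz and smooth in $x$, with all space derivatives bounded and continuous in $(t,x)$. Put $\Lambda=\max\{|\Delta f|,\Delta g-1\}$, and let $x\mapsto\gamma_x$ be a Borel selection of optimal paths from $(0,x)$. There are Borel functions $a(t,x)$, $y(t,x)$ which, for a.e.\ $x$, are $\con^1$ in $t$ and satisfy $y(0)=0$, $a(T)=\Delta\psi(\gamma_x(T))$ and
\begin{equation}\label{eq:ric}
\dot y\le a+C\,,\qquad\dot a\ge\frac{a^2}{2d}-C\big(1+\Lambda(t,\gamma_x(t))\big)\,,
\end{equation}
with $C=C(C_0,T,d)$. Moreover, for all $t$ and all Borel $h\ge0$,
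\begin{equation}\label{eq:area}
\int h(\gamma_x(t))\,e^{-y(t,x)}\,dx\le\int h\,dx\,.
\end{equation}
\end{lem}

\pf Let $(X,P)(t,z)$ solve
$$
\dot X=f(t,X)-P\,,\quad\dot P=-Df(t,X)^{\top}P-Dg(t,X)\,,\quad X(T)=z\,,\quad P(T)=D\psi(z)\,.
$$
By the Euler--Lagrange and transversality conditions, every optimal path is of the form $X(\cdot,z)$. Let $E$ be the set of $z$ for which $X(\cdot,z)$ is optimal on $[0,T]$. For $t_0>0$, the map $X(t_0,\cdot)$ is injective on $E$. Indeed, if two optimal paths meet at $t_0$, switching from the first to the second gives an optimal path. This path equals the second, because they have the same endpoint. So the two paths, and their $P$, agree on $[0,t_0]$, and hence everywhere.

Fix $z\in E$. The matrices $Y=D_zX$ and $Z=D_zP$ solve
$$
\dot Y=Df\,Y-Z\,,\qquad\dot Z=-Df^\top Z-SY\,,\qquad S:=\sum\nolimits_iP_iD^2f^i+D^2g\,.
$$
We recall Jacobi's argument that $Y(t_0)$ is invertible for $0<t_0<T$. The second variation
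$$
Q(w,w)=\int_0^T\big(|\dot w-Df\,w|^2+Sw\cdot w\big)\,dt+D^2\psi\,w(T)\cdot w(T)
$$
is nonnegative on Lipschitz functions with $w(0)=0$. Suppose $Y(t_0)\xi=0$ and let $w=\mathbf 1_{[t_0,T]}Y\xi$. Integration by parts gives $Q(w,w')=Z(t_0)\xi\cdot w'(t_0)$ for every such function $w'$. Thus $Q(w,w)=0$, and nonnegativity forces $Q(w,\cdot)=0$. Then $Z(t_0)\xi=0$, so $Y\xi\equiv0$ and $\xi=Y(T)\xi=0$.

By Sard's theorem, for a.e.\ $x$ the matrix $Y(0,z)$ is also invertible at $z=\gamma_x(T)$. For these $x$, set
$$
A=ZY^{-1}\,,\qquad a=\mathrm{tr}\,A\,,\qquad y(t)=\log\frac{\det Y(0)}{\det Y(t)}\,.
$$
Then $\dot y=a-\mathrm{div}f$ and $\dot A=A^2-Df^\top A-A\,Df-S$, with $A(T)=D^2\psi$. Hence $A$ is symmetric, and
$$
\dot a\ge\tfrac12|A|^2-2|Df|^2-P\cdot\Delta f-\Delta g\,.
$$
Since $|P|\le C_2$ and $|A|^2\ge a^2/d$, we get~\eqref{eq:ric}. Finally, $X(0,\cdot)$ and $X(t,\cdot)$ are both injective on the Borel set of these endpoints $z$. Two applications of the area formula give~\eqref{eq:area}.\fin

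\begin{lem}\label{lem:theta}
Assume~\eqref{eq:osgood} and let $c=1/(8d)$. There is a locally Lipschitz $\theta\colon\R\to[1,\infty)$ with $0\le\theta'\le c\,\theta$ and $\int_0^\infty dy/\theta(y)=\infty$, such that
$$
k/\theta(y)^2\le1+e^{-y}N(k)\qquad\mbox{for all }k\ge0,\ y\in\R\,.
$$
\end{lem}

\pf The quotient $N(k)/k$ is nondecreasing. Let $\theta_0(y)=\inf\{r\ge1:N(r^2)\ge e^yr^2\}$. If $k>\theta_0(y)^2$, then $k\le e^{-y}N(k)$. So the last assertion holds for any $\theta\ge\theta_0$. By Fubini's theorem and~\eqref{eq:osgood},
$$
\int_0^\infty\frac{dy}{\theta_0(y)}=\int_1^\infty\log_+\Big(\frac{N(r^2)}{r^2}\Big)\frac{dr}{r^2}=\infty\,.
$$
Set $\theta(y)=c\int_0^\infty\theta_0(y+z)e^{-cz}\,dz$. As $N$ is superpolynomial, $\theta_0(y)\le Ce^{cy/4}$ for $y\ge0$, so $\theta$ is finite. We have $\theta\ge\theta_0$ and $\theta'=c(\theta-\theta_0)$. Splitting the integral at $z=y$ gives $\theta(y)\le\theta_0(2y)+C\le C'\theta_0(2y)$ for $y\ge0$. Hence $\int_0^\infty dy/\theta=\infty$.\fin

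We combine the two lemmas. Fix $R$, write $B_R=B(0,R)$, and suppose that
\begin{equation}\label{eq:M}
\int_{B_{R+C_2T}}N(\Lambda(t,\cdot))\,dx\le M\qquad\mbox{for all }t\,.
\end{equation}
The function $U=(T-t)^2a_+/\theta(y)^2$ is Lipschitz in $t$, with $U(0)\ge0=U(T)$. Almost everywhere on $\{a>0\}$, \eqref{eq:ric} and Young's inequality give
\begin{align*}
\theta(y)^2\,\dot U&\ge-2(T-t)a+(T-t)^2\Big(\frac{a^2}{2d}-C(1+\Lambda)-2c\,a(a+C)\Big)\\
&\ge\frac{(T-t)^2a_+^2}{8d}-C'(1+\Lambda)\,.
\end{align*}
The resulting inequality also holds a.e.\ on $\{a\le0\}$, where $\dot U=0$. We divide by $\theta(y)^2$ and integrate. By Lemma~\ref{lem:theta} and~\eqref{eq:area},
$$
\int_{B_R}\!\int_0^T\frac{(T-t)^2a_+^2}{\theta(y)^2}\le C\int_{B_R}\!\int_0^T\big(1+e^{-y}N(\Lambda(t,\gamma_x))\big)\le C\big(\Leb^d(B_R)+M\big)\,.
$$
Let $\Theta(y)=\int_0^{y_+}1/\theta$. Then $\Theta(y(t))\le\int_0^t(a_++C)/\theta(y)$. By the Cauchy--Schwarz inequality, $\int_{B_R}\Theta(y(t,x))\,dx\le M'/(T-t)$, where $M'$ depends only on $M,R,C_0,T,d$. Now let $O$ be open and $\lambda>0$. We use~\eqref{eq:area} on $\{y\le\lambda\}$ and Chebyshev's inequality on $\{y>\lambda\}$ to get
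\begin{equation}\label{eq:equi}
\Leb^d\{x\in B_R:\gamma_x(t)\in O\}\le e^\lambda\Leb^d(O)+\frac{M'}{(T-t)\,\Theta(\lambda)}\,.
\end{equation}
If instead $\Lambda$ and $\Delta\psi$ are bounded above, then~\eqref{eq:ric} bounds $a$, and hence $y$, from above. In that case the right hand side of~\eqref{eq:equi} can be replaced by $C\Leb^d(O)$, with $C$ independent of $R$.

\subsection{Passage to an arbitrary equilibrium}

Optimal paths need not be unique, so mollification alone might select a different crowd. We therefore add a small reward for visiting $O$.

Let $f,g,\psi$ be the coefficients of the given equilibrium. Let $\eta'$ be a measure on its optimal paths with $e_0\sharp\eta'\le\mathbf 1_{B_R}\Leb^d$. Take $\vp\in\con_c^\infty(O)$ with $0\le\vp\le1$, and a continuous $\chi\ge0$ with $\int_0^T\chi=1$. Put $\Phi(\gamma)=\int_0^T\chi(t)\vp(\gamma(t))\,dt$. With a standard mollifier $\varrho_\ve$ in $x$, define
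$$
\tilde f=f*\varrho_\ve\,,\qquad\tilde g=g*\varrho_\ve-\sqrt\ve\,\chi\vp\,,\qquad\tilde\psi=\psi*\varrho_\ve\,.
$$
For small $\ve$, Lemma~\ref{lem:smooth} applies to these data. Let $\gamma_x$ be their optimal paths. In case (ii) we have $\Lambda(t,\cdot)\le\Lambda_{\mu(t)}*\varrho_\ve$, so Jensen's inequality gives~\eqref{eq:M} with $M$ independent of $\ve,\chi,\vp$. In case (i), $\Lambda$ and $\Delta\tilde\psi$ are bounded above independently of $\ve,\chi,\vp$.

On paths of speed at most $C_2$, the new cost differs from $J_0-\sqrt\ve\,\Phi$ by at most $C\ve$. Let $\gamma$ be optimal for $J_0$, with $\gamma(0)=x$. Adding the optimality inequalities of $\gamma$ and $\gamma_x$ gives $\Phi(\gamma)\le\Phi(\gamma_x)+2C\sqrt\ve$. Hence
$$
\int\Phi\,d\eta'\le\int_0^T\chi(t)\,\Leb^d\{x\in B_R:\gamma_x(t)\in O\}\,dt+2C\sqrt\ve\,\Leb^d(B_R)\,.
$$
We insert~\eqref{eq:equi} and let $\ve\to0$. Then we let $\chi$ concentrate at a time $t$ and $\vp$ increase to $\mathbf 1_O$. It follows that $e_t\sharp\eta'(O)$ is bounded by the right hand side of~\eqref{eq:equi} in case (ii), and by $C\Leb^d(O)$ in case (i).

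Since $\Theta(\lambda)\to\infty$, in case (ii) we get $e_t\sharp\eta'\ll\Leb^d$ for $t<T$. The measure $\eta$ is a countable sum of multiples of such $\eta'$, which proves (ii). For (i), take the restriction of $\eta/\|\mu_0\|_\infty$ to $\{|\gamma(0)|<R\}$ and let $R\to\infty$.

\subsection{Sharpness}

Suppose that the integral in~\eqref{eq:osgood} converges. Let $W\in\con^1(\R)$ be even, with $W(0)=W'(0)=0$ and $W''(r)=N^{-1}(r^{-1/2})$ on $(0,1)$. Extend it so that on $(0,\infty)$ it is $\con^2$, nondecreasing and eventually constant. Then $G(x)=W(x_1)$ is bounded and Lipschitz, and $N(|\Delta G|)\in L^1_{loc}$. Since $W''$ decreases on $(0,1)$, we have $2W(r)\ge r^2W''(r)$ there. The substitution $r=e^{-2y}$ and Fubini's theorem give
$$
\int_0^1\frac{dr}{\sqrt{2W(r)}}\le2\int_0^\infty\frac{dy}{\sqrt{N^{-1}(e^y)}}=\int_0^\infty\frac{\log_+N(k)}{k^{3/2}}\,dk<\infty\,.
$$
Choose $r_0<1$ with $\int_0^{r_0}(2W)^{-1/2}\le T/2$. Let $F=0$, $\Psi=0$, and let $\mu_0$ be uniform on $(0,r_0)^d$.

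The first coordinate $r(t)$ of an optimal path starting in this cube minimizes $\int(\frac12\dot r^2+W(r))$. By truncation, $0\le r\le r(0)$. Moreover $\ddot r=W'(r)\ge0$ and $\dot r(T)=0$, so $r$ is nonincreasing. Conservation of energy and convexity give
$$
\tfrac12\dot r^2=W(r)-W(r(T))\ge W(r-r(T))\,.
$$
By the choice of $r_0$, $r$ is constant on $[T/2,T]$. Then $W'(r(T))=0$, that is, $r(T)=0$. So every equilibrium is concentrated on $\{x_1=0\}$ for $t\ge T/2$.

Finally, let $(u,\mu)\in W^{1,\infty}\times L^1$ be a solution pair. Bounded Lipschitz viscosity solutions of this HJB problem are unique~\cite{Li}, so $u$ is the value function. It is differentiable in $(t,x)$ and satisfies the equation $\mu$--a.e. Along almost every path given by (F2) we therefore have $\frac d{dt}u(t,\gamma)=-L(t,\gamma,\dot\gamma)$, so the path is optimal. Thus $(u,\mu)$ is an equilibrium, which contradicts $\mu\in L^1$.\fin

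\section{Extensions and open problems}\label{sec:end}

\subsection{Multipopulation models}

Consider $M$ copies of~\eqref{eq:mfg}, whose coefficients $F^{(j)},G^{(j)},\Psi^{(j)}$ depend on $x$ and on all the measures $\mu^{(1)},\dots,\mu^{(M)}$.

\begin{thm}
If all coefficients are bounded and continuous on $\Ob\times\prob_1(\Ob)^M$ and all initial measures belong to $\prob_1(\Ob)$, the coupled system has a solution, each pair $(u^{(j)},\mu^{(j)})$ satisfying Definition~\ref{def:sol}.
\end{thm}

\pf Apply the argument of Subsection~\ref{ss:fix} on the product of the $M$ sets $\mathcal K$. The product of the best response maps has nonempty convex values, and its graph is closed by Lemma~\ref{lem:stab}(ii). At a fixed point each population has bounded continuous coefficients $f,g,\psi$. So Lemma~\ref{lem:stab}(iii), Proposition~\ref{prop:diff} and Lemma~\ref{lem:ce} apply to it.\fin

\subsection{Open problems}

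The main remaining case is $s=1$, which in the plane is the Coulomb kernel. The constant $2-2^s$ in Lemma~\ref{lem:prat} then vanishes, since collinear triples contribute nothing. Our estimates no longer exclude a crowd concentrated on a curve, across which the interaction field jumps.

For $0<s<1$ we do not know whether $u$ is continuous, nor whether $\mu$ has a density when the other data are smooth. Singular kernels in domains with walls, and vision cones with sharp edges, are also outside our results. Finally, we have not addressed uniqueness, exits or bounded controls, which are among the questions raised in~\cite{Pr}.

\end{document}
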